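# Identifying Shared Responses in MultiView ICA through a Four-Point Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

MultiView ICA describes the recordings of several subjects as different linear mixtures of the same noisy sources. Richard et al. showed that its mixing matrices are identifiable up to one scaling and permutation common to all subjects. However, their argument rests on the Darmois–Skitovich theorem and on Cramér's decomposition theorem. We give a one-page proof that uses only the basic properties of characteristic functions. If a column of one model has no counterpart in another, evaluating the characteristic function of the data at four points yields the Kac–Bernstein equation for the corresponding source, which is therefore Gaussian. All subjects are treated at once. The sources need no density or moments, and the Gaussian noise may have any covariance.

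## 1 Introduction

When several people watch the same film, part of their brain activity is common to the group, although each recording expresses it differently. Independent component analysis (ICA) can extract this common part without a model of the stimulus. In the MultiView ICA model of Richard et al. [1], the subjects share independent sources, and each has their own mixing matrix and Gaussian noise. The main theoretical result of [1], its Proposition 1, says that the data determine these matrices. This is what justifies reading their columns as brain maps.

The published proof takes a few lines, but it relies on substantial results. It first applies Comon's theorem [2, Theorem 11] to each subject. That theorem follows from the Darmois–Skitovich theorem [3, 4], whose standard proof combines iterated finite differences with Marcinkiewicz's theorem on characteristic functions that are exponentials of polynomials [5]. A second stage aligns the subjects by subtracting one from another. It uses the fact that a nontrivial combination of independent non-Gaussian variables is non-Gaussian, which is Cramér's theorem. The theorems of Marcinkiewicz and Cramér are both proved by complex analysis [6].

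We replace both stages by one computation and use none of these theorems. The columns of a mixing matrix are linearly independent, so a single direction can be orthogonal to all but one of them. Three such directions isolate a source, however many sources and subjects there are.

**Contribution** Section 2 states the result and explains the argument. Section 3 compares it with earlier proofs, and Section 4 illustrates it on two small cases. The theorem is known, and the contribution is its proof.

## 2 Identifiability of MultiView ICA

**Notation** The characteristic function of a random variable $y$ is $\varphi_y(\tau)=\mathbb E\,e^{\mathrm i\tau y}$. Gaussian laws may be degenerate, so constants count as Gaussian. A scale and permutation matrix has exactly one nonzero entry in each row and each column. *The complete proof is in Appendix A.*

### 2.1 Model and statement

The data $\mathbf x^i\in\mathbb R^k$ of $m\ge1$ subjects follow

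$$
\boxed{\mathbf x^i=A^i(\mathbf s+\mathbf n^i),\qquad i=1,\dots,m.}\tag{1}
$$

Here each $A^i\in\mathbb R^{k\times k}$ is invertible, $\mathbf s$ has independent components, and $(\mathbf n^1,\dots,\mathbf n^m)$ is a Gaussian vector independent of $\mathbf s$. The model of [1] is the case where the sources have a common density and the $\mathbf n^i$ are independent $\mathcal N(0,\sigma^2I_k)$ vectors. We need neither restriction.

**Proposition 1 (Identifiability).** *Let $(A^i,\mathbf s,\mathbf n^i)$ and $(A'^i,\mathbf s',\mathbf n'^i)$ be two instances of model (1) that give the same law to $(\mathbf x^1,\dots,\mathbf x^m)$. If no component of $\mathbf s'$ is Gaussian, then there is a single scale and permutation matrix $P$ with $A'^i=A^iP$ for every $i$.*

This contains Proposition 1 of [1], including the case of one subject and the case of zero noise.

### 2.2 The four-point identity

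Suppose that a function $f$ is constant along a direction $\mathbf v$, or constant along a direction $\mathbf w$. Then

$$
f(\mathbf t+h\mathbf v)\,f(\mathbf t-h\mathbf w)=f(\mathbf t)\,f(\mathbf t+h\mathbf v-h\mathbf w)\qquad\text{for all }\mathbf t\text{ and }h,\tag{2}
$$

because the two sides have the same two factors. The identity passes to products of such functions, and it holds even where they vanish.

The characteristic function of the data has one factor for each source. If a column of the second model has no counterpart in the first, we can choose $\mathbf v$ and $\mathbf w$ so that every source factor of the first model satisfies (2). We then move $\mathbf t$ along a third direction $\mathbf u$, on which only the unmatched source of the second model varies. For the characteristic function $\varphi$ of that source, what remains is

$$
\varphi(\tau+h)\,\varphi(\tau-h)=|\varphi(h)|^2\,\varphi(\tau)^2.\tag{3}
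$$

This is the equation behind the Kac–Bernstein theorem [7, 8]. It is a second-order recurrence, so it gives a quadratic logarithm directly, and there are no higher degrees to exclude. We obtain it for small $h$ but for *every* real $\tau$, so no analytic continuation is needed.

### 2.3 Other noise models and dimensions

The proof uses only two features of the mixing and the noise: the matrix formed by stacking the $A^i$ has independent columns, and the stacked noise is Gaussian and independent of the sources. It therefore applies unchanged to sensor noise, $\mathbf x^i=A^i\mathbf s+\mathbf n^i$. It also applies to rectangular $A^i$, provided that the stacked matrices of both models have full column rank.

## 3 Related Work

**Subject-by-subject proofs** The two-stage argument of [1] is reused for a model with delays in [9], where the appeal to Cramér's theorem is explicit. We stack the subjects instead, following the remark in [1] that the model is an undercomplete ICA. No alignment stage is then needed.

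**Uniqueness of linear structures** Proposition 1 can also be deduced from the theory of Kagan, Linnik and Rao [5], or from Davies's result on noisy ICA [10]. Pandeva and Forré [11] extend these results to views with shared and individual sources. Forré [6] gives a recent self-contained account of the theory. It trades the noise for additional columns, and then uses local logarithms, finite differences, Fréchet's functional equation and Marcinkiewicz's theorem. That theory also covers linearly dependent columns, which our argument does not. They cannot occur in model (1).

**Hessian-based proofs** The simplest earlier proofs of ICA identifiability that we know use the fact that independence makes the Hessian of a log-density, or of a log-characteristic function, diagonal. See Lin [12], Theis [13], and Hyvärinen, Khemakhem and Monti [14]. These proofs assume smooth densities or finite variances. If the noise in both models has independent nondegenerate coordinates, smoothness is automatic and they can replace Comon's theorem in [1], with the subjects still to be aligned. Identity (2) is the finite-step form of a vanishing mixed derivative. In this form it needs no regularity, whitening or eigendecomposition.

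**Finite differences** Removing a function of one linear form by a shift in its kernel is the classical method of [3–5]. The closest precedent for our proof is Feller's treatment of two noiseless sources [15, Section XV.8], which also ends in a second-difference equation. Our solution of (3) is the classical one. Splitting linear forms into groups whose spans avoid a given form is the idea behind Green and Tao's notion of complexity [16]. What we add is the choice of three directions that takes the full noisy multi-subject model straight to (3). We are not aware of an earlier proof that does this.

## 4 Examples

The two stages of [1] exclude two kinds of mismatch. Here they differ only in the three directions. Below, $\mathbf a_j$ and $\mathbf b_j$ are the stacked columns of the two models, and in both cases the proof shows that $s'_1$ would have to be Gaussian.

**Mixing within one subject** Take $m=1$, $k=2$, $A^1=I_2$, $\mathbf b_1=(1,1)$ and $\mathbf b_2=(1,-1)$. Suitable directions are $\mathbf u=(\tfrac12,\tfrac12)$, $\mathbf v=(1,0)$ and $\mathbf w=(0,1)$. Without noise, this is the Kac–Bernstein theorem itself.

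**Different scales across subjects** Take $m=2$, $k=1$, $\mathbf a_1=(1,1)$ and $\mathbf b_1=(1,2)$. Suitable directions are $\mathbf u=\mathbf v=(1,0)$ and $\mathbf w=(-1,1)$. The vector $\mathbf w$ plays the role of the subtraction of subjects in [1].

## 5 Conclusion

The identifiability of MultiView ICA follows from three orthogonality choices, one product identity and a second-order recurrence. The deeper characterization theorems for the Gaussian law are unnecessary, because the mixing matrices have independent columns.

# APPENDIX

## A Proof of Proposition 1

Stack the $A^i$ into $A\in\mathbb R^{mk\times k}$, with columns $\mathbf a_1,\dots,\mathbf a_k$. Stack the $A'^i$ into $A'$, with columns $\mathbf b_1,\dots,\mathbf b_k$. Each family is linearly independent, since $A^1$ and $A'^1$ are invertible.

By hypothesis, $A\mathbf s$ plus an independent Gaussian vector has the same law as $A'\mathbf s'$ plus an independent Gaussian vector. Take characteristic functions and move both Gaussian factors to the right:

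$$
F(\mathbf t):=\prod_{j=1}^k\varphi_{s'_j}(\langle\mathbf b_j,\mathbf t\rangle)=e^{q(\mathbf t)}\prod_{j=1}^k\varphi_{s_j}(\langle\mathbf a_j,\mathbf t\rangle)\qquad\text{for all }\mathbf t\in\mathbb R^{mk},\tag{4}
$$

where $q$ is a complex polynomial of degree at most two.

It suffices to show that every $\mathbf b_j$ is a multiple of some $\mathbf a_l$. Indeed, since the $\mathbf b_j$ are linearly independent, the multiples are then nonzero and the indices $l$ are distinct. Thus $A'=AP$ for a scale and permutation matrix $P$, and the $i$-th block of this equality is $A'^i=A^iP$.

Suppose then that some column of $A'$, say $\mathbf b_1$, is a multiple of no $\mathbf a_l$. We show that $s'_1$ is Gaussian. Write $\varphi=\varphi_{s'_1}$.

**Step 1: three directions.** The $k$ subspaces $\operatorname{span}(\mathbf a_j:j\ne l)$ have intersection $\{0\}$, so one of them does not contain $\mathbf b_1$. Relabel the $\mathbf a_j$ and $s_j$ so that it is the one with $l=1$. Then $\mathbf b_1$ lies outside each of

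$$
\operatorname{span}(\mathbf b_2,\dots,\mathbf b_k),\qquad\operatorname{span}(\mathbf a_2,\dots,\mathbf a_k),\qquad\operatorname{span}(\mathbf a_1).
$$

Project $\mathbf b_1$ onto their orthogonal complements and rescale. This gives vectors

$$
\mathbf u\perp\mathbf b_2,\dots,\mathbf b_k,\qquad\mathbf v\perp\mathbf a_2,\dots,\mathbf a_k,\qquad\mathbf w\perp\mathbf a_1,
$$

with $\langle\mathbf b_1,\mathbf u\rangle=\langle\mathbf b_1,\mathbf v\rangle=\langle\mathbf b_1,\mathbf w\rangle=1$.

**Step 2: four points.** Each factor $\varphi_{s_j}(\langle\mathbf a_j,\mathbf t\rangle)$ on the right of (4) is constant along $\mathbf v$ or along $\mathbf w$, so it satisfies (2). Since $q$ has degree at most two, the mixed difference

$$
c(h)=q(\mathbf t+h\mathbf v)+q(\mathbf t-h\mathbf w)-q(\mathbf t)-q(\mathbf t+h\mathbf v-h\mathbf w)
$$

does not depend on $\mathbf t$. Hence

$$
F(\mathbf t+h\mathbf v)\,F(\mathbf t-h\mathbf w)=e^{c(h)}\,F(\mathbf t)\,F(\mathbf t+h\mathbf v-h\mathbf w).\tag{5}
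$$

By the left side of (4), $F(\mathbf t)=\varphi(\langle\mathbf b_1,\mathbf t\rangle)R(\mathbf t)$, where $R$ is the product over $j\ge2$. The function $R$ is continuous and constant along $\mathbf u$, and $R(0)=1$. At $\mathbf t=\tau\mathbf u$, equation (5) therefore reads

$$
\varphi(\tau+h)\,\varphi(\tau-h)\,R(h\mathbf v)\,R(-h\mathbf w)=e^{c(h)}\,\varphi(\tau)^2\,R(h\mathbf v-h\mathbf w).
$$

By continuity, there is $\delta>0$ such that $R(h\mathbf v)$, $R(-h\mathbf w)$ and $\varphi(h)$ are nonzero for $|h|\le\delta$. For such $h$, dividing gives $\varphi(\tau+h)\varphi(\tau-h)=C(h)\varphi(\tau)^2$, with $C(h)$ independent of $\tau$. Setting $\tau=0$ shows that $C(h)=\varphi(h)\varphi(-h)=|\varphi(h)|^2$. So (3) holds for all $\tau\in\mathbb R$ and $|h|\le\delta$.

**Step 3: the recurrence.** By (3), if $\varphi(\tau)\ne0$ then $\varphi(\tau+h)\ne0$ for $|h|\le\delta$. Since $\varphi(0)=1$, the function $\varphi$ has no zeros. Thus $\varphi=e^\psi$ for a continuous $\psi:\mathbb R\to\mathbb C$ with $\psi(0)=0$, and

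$$
\psi(\tau+h)-2\psi(\tau)+\psi(\tau-h)=2\operatorname{Re}\psi(h)\qquad(\tau\in\mathbb R,\ |h|\le\delta).
$$

Indeed, the difference of the two sides lies in $2\pi\mathrm i\mathbb Z$ by (3), is continuous in $h$, and vanishes at $h=0$. Induction from $r=0$ and $r=1$, in both directions, gives

$$
\psi(rh)=r^2\operatorname{Re}\psi(h)+\mathrm i\,r\operatorname{Im}\psi(h)\qquad(r\in\mathbb Z,\ |h|\le\delta).
$$

Take $h=1/N$ for an integer $N\ge1/\delta$, and compare a general $r$ with $r=N$. We obtain

$$
\psi(\tau)=\tau^2\operatorname{Re}\psi(1)+\mathrm i\,\tau\operatorname{Im}\psi(1)
$$

for all $\tau=r/N$, and by continuity for all real $\tau$. Since $|\varphi|\le1$, we have $\operatorname{Re}\psi(1)\le0$. So $\varphi$ is the characteristic function of $\mathcal N\big(\operatorname{Im}\psi(1),\,-2\operatorname{Re}\psi(1)\big)$, and $s'_1$ is Gaussian. This contradicts the hypothesis and proves the proposition. $\blacksquare$
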